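\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{Claim}{Claim}

\newcommand{\clearing}{\textsc{cds-clearing}}
\newcommand{\pure}{\textsc{pure-circuit}}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\x}{\mathrm{x}}

\title{Hardness of Clearing with Credit Default Swaps: One Bank per Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{clearing problem} asks what fraction of its liabilities each bank of a financial network can pay. For networks with credit default swaps (CDSes), Ioannidis, de Keijzer and Ventre \cite{IKV23} showed that finding a weak $\epsilon$-approximate solution is \PPAD-hard for $\epsilon\le\frac{3-\sqrt5}{16}\approx0.048$. Under their notion of approximation, which we keep, a bank pays in full if its external assets exceed everything it could owe.

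We give a short proof of this theorem, valid for $\epsilon\le1/20$. As in the original proof, the one external ingredient is the \PPAD-hardness of \pure. We represent each variable by the amount due on a CDS and each gate by a single bank. No error has to be traced through intermediate banks, and purification reduces to the fact that one CDS is three times as large as another. A variant with at most three banks per gate, plus one fully funded central CDS debtor, gives hardness for $\epsilon\le1/9$. Larger constants are already known \cite{Cer26}; the contribution here is the simplicity of the argument.
\end{abstract}

\section{Introduction}
Why do credit default swaps make a financial network hard to clear, even approximately? How much of a network does it take to simulate one logical gate? We show that a single bank is enough.

To clear a network is to find, for every bank, the share of its liabilities that it can pay, known as its \emph{recovery rate}. With debt contracts alone this takes polynomial time \cite{EN01}. Schuldenzucker, Seuken and Battiston added CDSes, whose value grows with the losses of a third bank, and proved that approximate clearing becomes \PPAD-hard for some unspecified constant error \cite{SSB17}. The first explicit constant, $\frac{3-\sqrt5}{16}$, is the main theorem of Ioannidis, de Keijzer and Ventre \cite[Theorem~2]{IKV23}.

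Their proof starts from the \pure\ problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22}. This asks for values $0$, $1$ or ``garbage'' on the wires of a cyclic circuit. Its characteristic gate, PURIFY, copies a bit to two outputs, and must produce a bit on at least one output whatever the input is. The reduction of \cite{IKV23} turns each gate into a layered subnetwork and follows the error through the layers with an interval calculus. Dohn, Hansen and Klinkby \cite{DHK24} shortened the argument considerably and raised the constant to $5-2\sqrt6\approx0.101$. Theirs is the simplest earlier proof that we know of.\footnote{They state the result for a different notion of approximation, but use its solvency clause only to make well-funded CDS debtors pay in full. Their proof therefore applies to the notion of \cite{IKV23} too.} It retains the PURIFY subnetwork of \cite{IKV23}, which has two branches of two banks each. The thresholds of the branches have to be fitted to each other with the errors of all four banks taken into account.

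\vspace{2mm}
\noindent{\bf Contribution.} We prove the theorem of \cite{IKV23} without any such subnetwork.

\begin{center}
\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem 1 (informal).} Weak $\epsilon$-approximate clearing, in the sense of \cite{IKV23}, is \PPAD-hard for $\epsilon\le1/20$. The reduction uses one bank per gate and one further bank in total.
\end{minipage}
\end{center}

Two observations make this possible. The first is that \emph{a variable does not need its own bank}. Both proofs above read a variable from a recovery rate, so the two outputs of a PURIFY gate sit at different banks and suffer independent errors. We read a variable from the amount due on a CDS: at most $1$ means $0$, and at least $3$ means $1$. The two outputs can then be CDSes on the \emph{same} bank, one three times as large as the other. The amounts due are exactly $y$ and $3y$, whatever error that bank makes, and they cannot both lie strictly between $1$ and $3$.

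The second is that \emph{a CDS has two sides}. A large amount due rescues the creditor, which therefore negates the signal. It ruins a thinly capitalised debtor, which therefore copies the signal. So we make NOR gates the creditors of their inputs and PURIFY gates the debtors, and never need to negate twice.

The hardness result of \cite{IKV23} also covers networks in which one fully funded bank is the debtor of all CDSes. There only the first observation is available, but it still gives a short proof.

\begin{center}
\begin{minipage}{0.95\textwidth}
\textbf{Main Theorem 2 (informal).} For the same notion of approximation, clearing is \PPAD-hard for $\epsilon\le1/9$ on networks with a central CDS debtor, and also on networks with dedicated CDS debtors.
\end{minipage}
\end{center}

\noindent{\bf Significance of our results.} Table~\ref{tab:compare} shows what a reader has to verify in each proof. In Section~\ref{sec:main}, every condition on a gate takes at most one use of the approximation guarantee, at one bank. Section~\ref{sec:central} shows that the saving does not merely come from accepting a small constant: its PURIFY gate uses half as many banks as that of \cite{DHK24}, and its bound is larger. Together the two sections recover the hardness theorem of \cite{IKV23} and all three of its corollaries.

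\begin{table}[htbp]
\centering\small
\begin{tabular}{llclc}
\hline
Proof & Recovery rates estimated per gate & Layers of error & Why one output is a bit & Bound on $\epsilon$\\
\hline
\cite{IKV23} & NOT 3, OR 5, PURIFY 4 & 3 & estimates on two branches & $\approx0.048$\\
\cite{DHK24} & NAND 1, PURIFY 4 & 2 & estimates on two branches & $\approx0.101$\\
Section~\ref{sec:main} & NOR 1, PURIFY 1 & 1 & the identity $y_w=3y_v$ & $1/20$\\
Section~\ref{sec:central} & NOT 1, AND 3, PURIFY 2 & 2 & the identity $y_w=2y_v$ & $1/9$\\
\hline
\end{tabular}
\caption{Four reductions from \pure\ to approximate clearing.}
\label{tab:compare}
\end{table}

\noindent{\bf Related Work.} Several of our ingredients are borrowed. Our NOR bank, which holds two CDSes and owes a fixed debt, is the NAND gadget of \cite{DHK24} with the truth values exchanged; that paper attributes it to Schuldenzucker, Seuken and Battiston. Its one-input version, which we use in Section~\ref{sec:central}, is the basic component of \cite{IKV23}. Purifying by means of two staggered thresholds goes back to \cite{DFHM22} and underlies both \cite{IKV23} and \cite{DHK24}; our change is to move the two thresholds from the network into the decoding. Expressed in recovery rates, our decoding is asymmetric, an idea due to \cite{DHK24}. CDS debtors that may default were already used for computation in the \textsf{FIXP}-completeness proof for exact clearing \cite{IKV22}.

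\v{C}ert\'ik \cite{Cer26} recently determined the best possible constants. The problem passes from \PPAD-complete to polynomial-time solvable at $\epsilon\approx0.2712$ in general, and at $\epsilon\approx0.1607$ when all CDS debtors are fully funded. These results imply our bounds for general networks and for a central debtor, and they need a much finer analysis (the first threshold is a root of a polynomial of degree nine). The same paper reports that the 2026 journal version of \cite{IKV23} reaches $\frac{2-\sqrt3}{4}\approx0.067$, a value covered by our second theorem. Approximation guarantees for a restricted class of CDS networks appear in \cite{KM26}.

\section{Preliminaries}
We work with the model and the definitions of \cite{IKV23}.

\vspace{2mm}
\noindent{\bf Financial Networks.} A financial network $\mathcal F=(N,e,c)$ has a finite set $N$ of banks, and bank $i$ owns \emph{external assets} $e_i$. Under a \emph{debt contract}, a debtor $i$ owes a creditor $j\neq i$ the amount $c_{i,j}$. A \emph{CDS} involves three distinct banks: the debtor $i$ owes the creditor $j$ the amount $(1-r_k)c_{i,j}^k$, where $r_k\in[0,1]$ is the \emph{recovery rate} of the \emph{reference bank} $k$. The numbers $c_{i,j}$ and $c_{i,j}^k$ are called \emph{notionals}. All data are non-negative rationals, and parallel contracts are merged by adding their notionals. A network is \emph{non-degenerate} if each reference bank owes a debt, and each CDS debtor owes a debt or has positive external assets.

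\vspace{2mm}
\noindent{\bf Payment schemes.} Given $r\in[0,1]^N$, bank $i$ owes bank $j$ the amount $l_{i,j}(r)=c_{i,j}+\sum_k(1-r_k)c_{i,j}^k$. Under the \emph{proportional} scheme, which is our default, it pays $p_{i,j}(r)=r_i\,l_{i,j}(r)$. Its liabilities, its assets, and the share that it can afford to pay are
\[
l_i(r)=\sum_j l_{i,j}(r),\qquad a_i(r)=e_i+\sum_j p_{j,i}(r),\qquad f_i(r)=\min\Bigl\{1,\frac{a_i(r)}{l_i(r)}\Bigr\},
\]
with $f_i(r)=1$ if $l_i(r)=0$. The \emph{clearing recovery rate vectors} are the fixed points of $f$. Other schemes change the payments $p_{i,j}$, subject to \emph{Limited Liability} (a bank that can pay in full does so) and \emph{Absolute Priority} (a bank in default pays out all it has).

\begin{definition}[$\epsilon$-CRRV]\label{def:crrv}
A vector $r\in[0,1]^N$ is a \emph{weak $\epsilon$-approximate clearing recovery rate vector} if
(i) $r_i=1$ whenever $e_i$ is strictly larger than the total notional of the contracts with debtor $i$, and
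(ii) $|r_i-f_i(r)|\le\epsilon$ for all other banks $i$.
\end{definition}

A bank covered by (i) has $f_i(r)=1$, so the inequality in (ii) in fact holds for every bank. An $\epsilon$-CRRV is also an $\epsilon'$-CRRV for every $\epsilon'\ge\epsilon$.

\begin{definition}[$\epsilon$-\clearing]
The input is a non-degenerate financial network, and the task is to find an $\epsilon$-CRRV of it.
\end{definition}

\section{Inapproximability of clearing vectors}\label{sec:main}
We state the one result that we import, and then give the whole reduction.

\subsection{The PURE-CIRCUIT problem}
\begin{definition}[\pure\ \cite{DFHM22}]
An instance $I=(V,G)$ has a set $V$ of variables and a set $G$ of gates. The variables of a gate are distinct, and each variable $v$ is an output of exactly one gate, denoted $g(v)$. The task is to find an assignment $\x:V\to\{0,1,\bot\}$ that satisfies every gate in the following sense.
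\begin{itemize}
\item $(\mathrm{NOR},u,v,w)$ has inputs $u,v$ and output $w$. If some input is $1$, then $\x[w]=0$. If both inputs are $0$, then $\x[w]=1$.
\item $(\mathrm{PURIFY},u,v,w)$ has input $u$, first output $v$ and second output $w$. If $\x[u]\in\{0,1\}$, then $\x[v]=\x[w]=\x[u]$. In all cases, at least one of $\x[v],\x[w]$ lies in $\{0,1\}$.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{DFHM22}}]\label{thm:pure}
\pure\ is \PPAD-complete.
\end{theorem}

\subsection{Reducing \pure\ to \texorpdfstring{$\epsilon$}{epsilon}-\clearing}
Fix an instance $I=(V,G)$. The banks of the network $\mathcal F_I$ are the gates in $G$ and one further bank $s$, which has external assets $40|G|+1$.

\smallskip\noindent\textbf{The mapping.} Let $\kappa_v=20/3$ if $v$ is the first output of a PURIFY gate, and $\kappa_v=20$ for every other variable. A \emph{$v$-swap} is a CDS with reference bank $g(v)$ and notional $\kappa_v$. Given recovery rates $r$, we decode $v$ from the amount $y_v$ that would be due on a $v$-swap:
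\begin{equation}\label{eq:decode}
y_v=\kappa_v\,(1-r_{g(v)}),\qquad
\x[v]=\begin{cases}0&\text{if }y_v\le1,\\ 1&\text{if }y_v\ge3,\\ \bot&\text{otherwise.}\end{cases}
\end{equation}

\smallskip\noindent\textbf{Gate simulation.} Each gate signs its contracts with $s$, as shown in Figure~\ref{fig:gates}.

\smallskip\noindent\fbox{\textbf{NOR-gate.}} The bank $g=(\mathrm{NOR},u,v,w)$ has no external assets and owes $s$ a debt of $3$. It is the \emph{creditor} of a $u$-swap and of a $v$-swap, both with debtor $s$.

\smallskip\noindent\fbox{\textbf{PURIFY-gate.}} The bank $g=(\mathrm{PURIFY},u,v,w)$ has external assets $2$ and owes $s$ a debt of $1$. It is the \emph{debtor} of a $u$-swap with creditor $s$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\node (s1) at (0,0.6) {$s$};
\node (s2) at (0,-0.6) {$s$};
\node (g) at (2.6,0) {$g$};
\node (s3) at (4.6,0) {$s$};
\node (gu) at (1.3,1.4) {$g(u)$};
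\node (gv) at (1.3,-1.4) {$g(v)$};
\draw[orange,->,very thick] (s1)--node[pos=0.78,above,black]{$\kappa_u$}(g);
\draw[orange,->,very thick] (s2)--node[pos=0.78,below,black]{$\kappa_v$}(g);
\draw[blue,->,very thick] (g)--node[above,black]{$3$}(s3);
\draw[orange,dashed,thick] (gu)--(1.3,0.3);
\draw[orange,dashed,thick] (gv)--(1.3,-0.3);

\node (h) at (8,0) {$g$};
\node[teal] at (7.5,0) {$2$};
\node (t1) at (10.6,0.6) {$s$};
\node (t2) at (10.6,-0.6) {$s$};
\node (hu) at (9.3,1.4) {$g(u)$};
\draw[orange,->,very thick] (h)--node[pos=0.22,above,black]{$\kappa_u$}(t1);
\draw[blue,->,very thick] (h)--node[below,black]{$1$}(t2);
\draw[orange,dashed,thick] (hu)--(9.3,0.3);
\end{tikzpicture}
\caption{A NOR bank (left) and a PURIFY bank with external assets $2$ (right). Debts are blue, CDSes are orange, and dashed lines lead to reference banks. All nodes marked $s$ are the same bank.}
\label{fig:gates}
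\end{figure}

An input $u$ of a gate $g$ is not an output of $g$, so the three banks $s$, $g$, $g(u)$ of each CDS are distinct. The network is non-degenerate, because every gate owes a debt, while $s$ has positive external assets and is not a reference bank.

\begin{Claim}\label{claim:main}
If $r$ is a $\frac1{20}$-CRRV of $\mathcal F_I$, then the assignment \eqref{eq:decode} satisfies every gate of $I$.
\end{Claim}
\begin{proof}
The contracts with debtor $s$ have total notional at most $40|G|$, so $r_s=1$. Hence, for a gate $g$ on the variables $u,v,w$, the rate $r_g$ is within $\frac1{20}$ of
\begin{equation}\label{eq:f}
f_g(r)=\min\Bigl\{1,\frac{y_u+y_v}{3}\Bigr\}\ \text{ for NOR},\qquad
f_g(r)=\min\Bigl\{1,\frac{2}{1+y_u}\Bigr\}\ \text{ for PURIFY}.
\end{equation}
We go through the conditions on $g$.
\begin{enumerate}
\item \emph{NOR with an input $1$, or PURIFY with input $0$.} Here $f_g(r)=1$, so each output $z$ has $y_z\le20\cdot\frac1{20}=1$ and decodes to $0$.
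\item \emph{NOR with both inputs $0$.} Here $f_g(r)\le\frac23$, so $y_w\ge20\,(\frac13-\frac1{20})>3$ and $\x[w]=1$.
\item \emph{PURIFY with input $1$.} Here $f_g(r)\le\frac12$, so $y_w\ge y_v\ge\frac{20}3\,(\frac12-\frac1{20})=3$ and $\x[v]=\x[w]=1$.
\item \emph{PURIFY with any input.} Since $y_w=3y_v$, we have $y_v\le1$ or $y_w\ge3$, so some output is a bit.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:main}
$\epsilon$-\clearing\ is \PPAD-hard for $0<\epsilon\le\frac1{20}$, and in particular for $0<\epsilon\le\frac{3-\sqrt5}{16}$.
\end{theorem}
\begin{proof}
The network $\mathcal F_I$ and the decoding \eqref{eq:decode} are computable in polynomial time, so hardness follows from Claim~\ref{claim:main} and Theorem~\ref{thm:pure}. Finally, $\sqrt5>\frac{11}5$ gives $\frac{3-\sqrt5}{16}<\frac1{20}$.
\end{proof}

\noindent\textbf{Extension to other payment schemes.} Gates receive payments only from $s$, and $s$ pays in full under Limited Liability. Thus \eqref{eq:f}, and with it the whole proof, is independent of the scheme.

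\begin{corollary}
Theorem~\ref{thm:main} holds for every payment scheme that obeys Limited Liability and Absolute Priority.
\end{corollary}

\section{The intractability of special financial topologies}\label{sec:central}
Two restricted classes of networks are shown to be hard in \cite[Corollaries 2 and 3]{IKV23}.

\begin{definition}[Central and dedicated CDS debtors \cite{IKV22,IKV23}]
A network has a \emph{central CDS debtor} if a single bank is the debtor of all CDSes, owes no debt, and has external assets at least as large as their total notional. It has \emph{dedicated CDS debtors} if each CDS debtor owes no debt and is the debtor of CDSes on one reference bank only.
\end{definition}

Both classes exclude the PURIFY bank of Section~\ref{sec:main}. We therefore replace it by two negating banks in series, and keep the idea of two outputs on one reference bank. It is convenient to use the following gates in place of NOR.
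\begin{itemize}
\item $(\mathrm{NOT},u,w)$: if $\x[u]\in\{0,1\}$, then $\x[w]=1-\x[u]$.
\item $(\mathrm{AND},u,v,w)$: if $\x[u]=0$ or $\x[v]=0$, then $\x[w]=0$; if $\x[u]=\x[v]=1$, then $\x[w]=1$.
\end{itemize}
A NOR gate is an AND gate with both inputs negated, so \pure\ remains \PPAD-hard with the gates NOT, AND and PURIFY \cite[Corollary 2.2]{DFHM22}. Let $I=(V,G)$ be such an instance.

\smallskip\noindent\textbf{The reduction.} The network $\mathcal F'_I$ has a bank $b_u$ for each variable $u$, a bank $g$ for each AND or PURIFY gate $g$, and a bank $s$. We name two kinds of CDS.
\begin{itemize}
\item A \emph{$\bar u$-swap} has reference bank $b_u$ and notional $3$.
\item If $v$ is the output of a NOT gate with input $u$, a \emph{$v$-swap} is just a $\bar u$-swap. Otherwise a $v$-swap has reference bank $g(v)$. Its notional is $\frac94$ if $v$ is the first output of a PURIFY gate, and $\frac92$ if not.
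\end{itemize}
Bank $b_u$ is the creditor of a $u$-swap, and bank $g$ is the creditor of a $\bar u$-swap for each of its inputs $u$. Each of these banks has no external assets and owes $s$ a debt of $1$. Bank $s$ is the debtor of all swaps, and its external assets exceed their total notional by $1$. No bank holds a swap on itself, since the input and output of a NOT gate differ. Thus $\mathcal F'_I$ is a non-degenerate network with central CDS debtor $s$.

\begin{theorem}\label{thm:central}
For $0<\epsilon\le\frac19$, $\epsilon$-\clearing\ is \PPAD-hard on networks with a central CDS debtor.
\end{theorem}
\begin{proof}
Let $r$ be a $\frac19$-CRRV of $\mathcal F'_I$, and let $y_u$ and $\bar y_u$ be the amounts due on a $u$-swap and a $\bar u$-swap. Set $\x[u]=0$ if $y_u\le\frac12$, $\x[u]=1$ if $y_u\ge1$, and $\x[u]=\bot$ otherwise. The construction and this decoding take polynomial time, so it suffices to show that $\x$ satisfies every gate.

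Since $r_s=1$, all swaps are paid in full. If a bank $i\ne s$ receives a total of $a$, then $1-r_i$ is within $\frac19$ of $\max\{0,1-a\}$. For $i=b_u$ we have $a=y_u$, so
\begin{equation}\label{eq:not}
\x[u]=1\ \Rightarrow\ \bar y_u\le3\cdot\tfrac19=\tfrac13,\qquad\qquad
\x[u]=0\ \Rightarrow\ \bar y_u\ge3\,(\tfrac12-\tfrac19)>1 .
\end{equation}
A gate $(\mathrm{NOT},u,w)$ has $y_w=\bar y_u$, so it is satisfied. For any other gate $g$, on the variables $u,v,w$, we use \eqref{eq:not} to bound what bank $g$ receives.
\begin{enumerate}
\item \emph{AND or PURIFY with an input $0$.} It receives at least $1$, so each output $z$ has $y_z\le\frac92\cdot\frac19=\frac12$.
\item \emph{AND with both inputs $1$.} It receives at most $\frac23$, so $y_w\ge\frac92\,(\frac13-\frac19)=1$.
\item \emph{PURIFY with input $1$.} It receives at most $\frac13$, so $y_w\ge y_v\ge\frac94\,(\frac23-\frac19)>1$.
\item \emph{PURIFY with any input.} Since $y_w=2y_v$, we have $y_v\le\frac12$ or $y_w\ge1$.\qedhere
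\end{enumerate}
\end{proof}

\begin{corollary}
For $0<\epsilon\le\frac19$, $\epsilon$-\clearing\ is \PPAD-hard on networks with dedicated CDS debtors.
\end{corollary}
\begin{proof}
Give each swap in the construction its own new debtor, with external assets $5$ and no other contract. Every swap has notional below $5$, so by Definition~\ref{def:crrv}(i) it is still paid in full. The proof of Theorem~\ref{thm:central} then applies unchanged.
\end{proof}

\section{Discussion and Future work}
An approximate clearing vector may err at every bank, but the amounts due on CDSes with a common reference bank stay exactly proportional. Both of our proofs place purification in this exact relation, and leave only Boolean logic to the banks. The same device may shorten other reductions from \pure\ in which one quantity can be read with several weights. Our constants fall well short of the thresholds of \cite{Cer26}, and it would be interesting to know how close to them an argument of this length can get.

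\end{document}
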